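# On the Rank Optimality of the Pivoted Cholesky Decomposition for Radial Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the low-rank approximation of kernel matrices by the Cholesky decomposition with the usual largest-diagonal pivoting. The kernel may be any continuous radial function that is positive semi-definite on $\mathbb R^{d+1}$. The nodes lie in $\mathbb R^d$ and satisfy a regularity condition that holds for quasi-uniform meshes. We prove that the trace error after $Cr$ steps is at most $1+\delta$ times that of the best rank-$r$ approximation. The constant $C$ depends only on $\delta$, on $d$ and on the constants in the node condition. It is independent of the kernel and of the matrix size, and no decay of the eigenvalues is assumed. For these matrices, this removes both the factor $4^m$ and the matrix size from the convergence theorem of Harbrecht, Peters and Schneider, and it proves the rank optimality which they observed numerically. For general positive semi-definite matrices the statement is false.

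## 1. Introduction

Covariance functions of random fields and kernels of integral operators often depend only on the distance between their arguments. Evaluating such a function at nodes $x_1,\dots,x_n\in\mathbb R^d$ gives a large, dense, positive semi-definite matrix

$$A=\big[\phi(\|x_i-x_j\|)\big]_{i,j=1}^n. \tag{1.1}$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues. The smallest trace norm error of a rank-$r$ approximation is

$$\tau_r(A):=\sum_{k>r}\lambda_k .$$

The pivoted Cholesky decomposition avoids the eigenvalue problem. It builds an approximation $A_m$ of rank at most $m$ from the diagonal and $m$ rows of $A$, in $O(m^2n)$ operations.

Harbrecht, Peters and Schneider [13, Thm. 3.2] proved the following for an arbitrary positive semi-definite matrix. If $4^k\lambda_k\lesssim e^{-bk}$ with $b>0$, then $m\sim|\log(\varepsilon/n)|$ steps give $\operatorname{trace}(A-A_m)\lesssim\varepsilon$. Their experiments showed much better behaviour. The rank did not grow with $n$, and it stayed proportional to the rank of the truncated spectral decomposition, even for slowly decaying eigenvalues [13, Sects. 1 and 4.2].

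We prove these observations under two assumptions. Let $\mathcal P_p$ be the space of real polynomials on $\mathbb R^d$ of total degree at most $p$. For a finite set $Y\subset\mathbb R^d$, let $H_Y(p)$ be the dimension of its restriction to $Y$.

**(K)** The function $\phi:[0,\infty)\to\mathbb R$ is continuous, and $\phi(\|x-y\|)$ is positive semi-definite on $\mathbb R^{d+1}$.

**(N)** The node set $X=\{x_1,\dots,x_n\}$ lies in the closed unit ball of $\mathbb R^d$. There are $0<\nu\le d$ and $\kappa\ge1$ such that, for all $t>0$ and $p\ge1$,

$$\#\{(i,j):\|x_i-x_j\|\le t\}\le\kappa\,(n+n^2t^\nu),\qquad H_X(p)\le\kappa\,p^\nu .$$

Assumption (K) holds for the Gauss, exponential, Matérn and inverse multiquadric kernels with arbitrary parameters, and for their sums. It is invariant under dilation, so the unit ball in (N) is only a normalization.

Assumption (N) holds with $\nu=d$ and $\kappa=\kappa(c,d)$ whenever the nodes have mutual distances at least $cn^{-1/d}$. This follows from a comparison of volumes and from $H_X(p)\le(p+1)^d$. It thus covers quasi-uniform meshes of any bounded domain. With $\nu=d-1$, it also covers quasi-uniform nodes on a sphere or on the boundary of a polytope.

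Under (K) and (N), our main result (Thm. 3.4) states that for every $\delta>0$ there is a constant $C=C(d,\nu,\kappa,\delta)$ with

$$\operatorname{trace}(A-A_m)\le(1+\delta)\,\tau_r(A)\qquad\text{for all } r\ge1 \text{ and } m\ge Cr. \tag{1.2}$$

For this class of matrices, (1.2) improves [13, Thm. 3.2] in four respects.

1. The matrix size disappears. If $\lambda_k\lesssim e^{-bk}$ for some $b>0$, then $m\lesssim|\log\varepsilon|$ steps suffice.
2. No decay is required. The error is compared with the actual eigenvalue tail, at every $r$.
3. The constant does not depend on the kernel. In particular, it is uniform in the correlation length and in the smoothness.
4. The error factor is arbitrarily close to one. No choice of pivots achieves the factor one (Remark 3.6).

The algorithm is unchanged. Some restriction on the matrix is then unavoidable, since the term $\log n$ in [13] is necessary in general (Remark 3.5). Our constant $C$ is large and grows rapidly with $d$, so it does not predict the small ratios seen in practice.

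The closest earlier work is of three kinds.

- *General matrices.* The algorithm is an instance of the greedy method for reduced bases. Binev et al. [4] and DeVore, Petrova and Wojtaszczyk [8] transfer decay rates of Kolmogorov widths to its error; see also [16]. Gilles [11, Thm. 2.4] bounds the $m$-th pivot by $(\lambda_1\cdots\lambda_m)^{1/m}$. These results already remove $4^k$ from the hypothesis of [13]. When expressed in terms of the eigenvalues of $A$, they still lose a factor $n$ in the trace norm.
- *Kernels of given smoothness.* Rates independent of $n$ were proved by Santin and Haasdonk [17] for Sobolev and Gauss type kernels, by Jeong and Townsend [14] for Lipschitz kernels, and by Gilles [11, Sect. 3] for Hölder and analytic functions. These bounds have kernel-dependent constants, and they compare the error with a prescribed rate rather than with $\tau_r(A)$.
- *Other pivot rules.* Relative trace error bounds hold for all positive semi-definite matrices if the pivots are chosen by volume sampling [12] or at random according to the diagonal [6, 9].

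We are not aware of a published bound of the form (1.2), uniform in the kernel, for the largest-diagonal rule.

Section 2 recalls the decomposition and proves a counting lemma for polynomials on arbitrary point sets, which is the main tool. In Section 3 we use it to bound the pivots by a polynomial approximation error. We then bound this error by the eigenvalue tail. Section 4 draws consequences for convergence rates and the Karhunen-Loève expansion, and adds a weaker estimate for arbitrary positive semi-definite Toeplitz matrices.

Arithmetic is exact throughout. We write $B\preceq B'$ if $B'-B$ is positive semi-definite. The symbol $\lesssim$ hides constants that are independent of $n$, of the tolerance and of the rank.

## 2. Cholesky decomposition and polynomials on finite sets

Let $A=[a_{i,j}]\in\mathbb R^{n\times n}$ be symmetric and positive semi-definite, and put $A_0:=0$. In step $k$, the algorithm picks a largest diagonal entry $a_k$ of $A-A_{k-1}$, say at position $\pi_k$. Ties may be broken in any way. It then sets

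$$\ell_k:=a_k^{-1/2}(A-A_{k-1})\,e_{\pi_k},\qquad A_k:=A_{k-1}+\ell_k\ell_k^T,$$

where $e_i$ is the $i$-th unit vector. Once the remainder vanishes, we put $a_k:=0$ and $A_k:=A$ in all further steps. We shall use the standard geometric description of this recursion.

**Lemma 2.1.** *Let $a_{i,j}=\langle v_i,v_j\rangle$ with vectors $v_i$ in a real Hilbert space. The pivots $a_k$ do not increase, and*

$$\max_{i,j}|(A-A_m)_{i,j}|=a_{m+1},\qquad \operatorname{trace}(A-A_m)\le n\,a_{m+1}. \tag{2.1}$$

*If $a_m>0$, there are orthonormal vectors $u_1,\dots,u_m$ such that*

$$\langle v_{\pi_k},u_k\rangle=\sqrt{a_k},\qquad \langle v_{\pi_j},u_k\rangle=0\quad(j<k),\qquad |\langle v_i,u_k\rangle|\le\sqrt{a_k}\quad(1\le i\le n). \tag{2.2}$$

**Proof.** Let $Q_k$ be the orthogonal projection onto the complement of $\operatorname{span}\{v_{\pi_1},\dots,v_{\pi_k}\}$. Suppose that $A-A_{k-1}$ is the Gram matrix of the vectors $Q_{k-1}v_i$, as is the case for $k=1$. Then $a_k=\max_i\|Q_{k-1}v_i\|^2$.

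If $a_k>0$, the unit vector $u_k:=a_k^{-1/2}Q_{k-1}v_{\pi_k}$ satisfies (2.2), and $\ell_k$ has the entries $\langle v_i,u_k\rangle$. Hence $A-A_k$ is the Gram matrix of the vectors $Q_kv_i$. The assertions follow by induction and the Cauchy-Schwarz inequality. $\square$

By (2.2), the normalized Cholesky vector $\ell_k/\sqrt{a_k}$ is bounded by one and separates the $k$-th pivot from all earlier pivots. Our aim is to show that polynomials of degree $p$ can do this only $O(H_X(p))$ times.

We need two known facts, whose short proofs we include. The first is a weak form of Macaulay's bound on the growth of Hilbert functions [15].

**Lemma 2.2.** *For every finite set $Y\subset\mathbb R^d$ and all integers $1\le p\le s$, we have $H_Y(s)\le(s/p)^dH_Y(p)$.*

**Proof.** Order the monomials by degree, and lexicographically within each degree. Call a monomial *standard* if, on $Y$, it is not a linear combination of earlier monomials. Then $H_Y(s)$ is the number of standard monomials of degree at most $s$. The order is compatible with multiplication, so every divisor of a standard monomial is standard.

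Let $M_s$ be the set of all $\beta=(\beta_0,\dots,\beta_d)\in\mathbb N_0^{d+1}$ whose entries sum to $s$ and for which $(\beta_1,\dots,\beta_d)$ is the exponent of a standard monomial. Then $|M_s|=H_Y(s)$. Lowering a positive entry of an element of $M_{s+1}$ by one gives an element of $M_s$. Therefore

$$(s+1)|M_{s+1}|=\sum_{i=0}^d\sum_{\beta\in M_{s+1}}\beta_i\le\sum_{i=0}^d\sum_{\beta\in M_s}(\beta_i+1)=(s+d+1)|M_s|.$$

This gives $H_Y(s+1)\le(1+1/s)^dH_Y(s)$ for $s\ge1$. Multiplying these inequalities proves the claim. $\square$

The second fact is a version of the scaling theorem of Barthe [3] and Forster [10]. The superscript $+$ denotes the pseudoinverse.

**Lemma 2.3.** *Let $z_1,\dots,z_m$ be nonzero real vectors whose span has dimension at most $m/2$. Then there are a nonempty set $J\subset\{1,\dots,m\}$ and weights $w_j>0$ such that*

$$w_j\,z_j^T\Big(\sum_{i\in J}w_iz_iz_i^T\Big)^{+}z_j\le\frac12\qquad\text{for all } j\in J. \tag{2.3}$$

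**Proof.** Write $\operatorname{rk}I:=\dim\operatorname{span}\{z_i:i\in I\}$. Among the nonempty sets that minimize $\operatorname{rk}I/|I|$, choose a smallest one and call it $J$. The minimum $\rho$ is at most $1/2$, and $\operatorname{rk}I>\rho|I|$ for every nonempty proper subset $I$ of $J$.

Using orthonormal coordinates in $\operatorname{span}\{z_j:j\in J\}$, define

$$\Phi(t):=\log\det\Big(\sum_{j\in J}e^{t_j}z_jz_j^T\Big)-\rho\sum_{j\in J}t_j,\qquad t\in\mathbb R^J .$$

Since $\operatorname{rk}J=\rho|J|$, adding a common constant to all $t_j$ does not change $\Phi$.

Given $t$, renumber $J$ as $\{1,\dots,N\}$ so that $t_1\ge\dots\ge t_N$. The indices $j$ at which $\operatorname{rk}\{1,\dots,j\}$ increases select a basis. Keep only the term of this basis in the Cauchy-Binet formula and sum by parts. This yields

$$\Phi(t)\ge c+\sum_{j=1}^{N-1}(t_j-t_{j+1})\big(\operatorname{rk}\{1,\dots,j\}-\rho j\big)\ge c+c'\big(\max_jt_j-\min_jt_j\big).$$

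As there are finitely many bases and subsets, $c\in\mathbb R$ and $c'>0$ can be chosen independently of $t$. Hence $\Phi$ attains its minimum. At a minimizer, put $w_j:=e^{t_j}$. The equation $\partial\Phi/\partial t_j=0$ says that the left side of (2.3) equals $\rho$. $\square$

We now come to the counting lemma. It makes no assumption on the position of the points.

**Lemma 2.4.** *Let $Y=\{y_1,\dots,y_m\}\subset\mathbb R^d$, $p\ge1$ and $0<\gamma\le1$. Suppose that $q_1,\dots,q_m\in\mathcal P_p$ satisfy*

$$|q_k(y_j)|\le1\quad\text{for all } j,k,\qquad |q_k(y_k)-q_k(y_j)|\ge\gamma\quad\text{for } j<k. \tag{2.4}$$

*Then $m<2\,(12d/\gamma^2)^d\,H_Y(p)$.*

**Proof.** Put $L:=\lceil10d/\gamma^2\rceil$ and $s:=(L+1)p$. Since $L+1\le12d/\gamma^2$, Lemma 2.2 reduces the claim to $m<2H_Y(s)$. Suppose that $m\ge2H_Y(s)$.

Let $z_j$ be the vector of all monomials of degree at most $s$, evaluated at $y_j$. Take $J$ and $w_j$ from Lemma 2.3, and put $Z:=\{y_j:j\in J\}$. The spaces

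$$W_t:=\big\{\big(\sqrt{w_j}\,q(y_j)\big)_{j\in J}:q\in\mathcal P_t\big\}\subset\mathbb R^J$$

are nested and have dimension $H_Z(t)$. Denote the orthogonal projections onto $W_{s-p}$, $W_s$ and $W_{s+p}$ by $\Pi^-$, $\Pi$ and $\Pi^+$. Inequality (2.3) means that $\Pi_{j,j}\le1/2$. As $\Pi$ is symmetric and idempotent, we obtain

$$\sum_{j<k}\Pi_{j,k}^2=\frac12\sum_{k}\big(\Pi_{k,k}-\Pi_{k,k}^2\big)\ge\frac14H_Z(s). \tag{2.5}$$

Here and in the rest of the proof, indices run through $J$.

Fix $k$ and let $D:=\operatorname{diag}(q_k(y_j))_{j\in J}$, so that $\|D\|_2\le1$. This matrix maps $W_{s-p}$ into $W_s$ and $W_s$ into $W_{s+p}$. Thus $(I-\Pi)D\Pi^-=0$ and, by transposition, $\Pi D(I-\Pi^+)=0$. It follows that

$$D\Pi-\Pi D=(I-\Pi)D(\Pi-\Pi^-)-\Pi D(\Pi^+-\Pi).$$

The two terms on the right have orthogonal ranges. Hence

$$\|(D\Pi-\Pi D)e_k\|^2\le\|(\Pi-\Pi^-)e_k\|^2+\|(\Pi^+-\Pi)e_k\|^2=(\Pi^+-\Pi^-)_{k,k}.$$

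The $j$-th entry of $(D\Pi-\Pi D)e_k$ is $(q_k(y_j)-q_k(y_k))\Pi_{j,k}$. So (2.4) gives

$$\gamma^2\sum_{j:\,j<k}\Pi_{j,k}^2\le(\Pi^+-\Pi^-)_{k,k}.$$

The polynomial $q_k$ no longer occurs in this inequality. Summing over $k$, and using (2.5) and Lemma 2.2, we find

$$\frac{\gamma^2}4H_Z(s)\le H_Z(s+p)-H_Z(s-p)\le\Big[\Big(1+\frac2L\Big)^d-1\Big]H_Z(s-p)\le\big(e^{\gamma^2/5}-1\big)H_Z(s).$$

This is a contradiction, because $e^{t/5}-1<t/4$ for $0<t\le1$. $\square$

**Remark 2.5.** Commutator estimates of this type are used to bound variances in orthogonal polynomial ensembles [2, 5]. Christoffel functions of different degrees are compared in the construction of optimal polynomial meshes on convex bodies [7]. The additional step above is to use a different polynomial in each column of $\Pi$. By symmetry, the pairs $j<k$ carry half of the off-diagonal mass, so the one-sided separation in (2.4) is enough.

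## 3. Low-rank approximation

We first bound the pivots by the error of a single polynomial approximation. This estimate requires neither (K) nor (N). The factors $\theta_i$ allow for kernels with jumps.

**Theorem 3.1.** *Let $a_{i,j}=\langle v_i,v_j\rangle$ with vectors in a real Hilbert space $V$, and let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be arbitrary. Let $g:\mathbb R^d\to V$ be a polynomial of degree at most $p$, where $p\ge1$. Assume that*

$$\|v_i-\theta_i\,g(x_i)\|\le E,\qquad 1\le|\theta_i|\le\Gamma,\qquad i=1,\dots,n,$$

*with real numbers $\theta_i$. Then, for every $0<\eta<1$,*

$$a_m\le\frac{E^2}{(1-\eta)^2}\quad\text{for all } m\ge C_1H_X(p),\qquad C_1:=\frac{10\,\Gamma^2}{\eta^2}\Big(\frac{192\,d\,\Gamma^2}{\eta^2}\Big)^d .$$

**Proof.** Assume that $E<(1-\eta)\sqrt{a_m}$. We have to show that $m<C_1H_X(p)$. By monotonicity, $E<(1-\eta)\sqrt{a_k}$ for all $k\le m$.

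Put $b_i:=v_i-\theta_ig(x_i)$ and $\gamma:=\eta/(4\Gamma)$. With the vectors $u_k$ of Lemma 2.1, define $q_k\in\mathcal P_p$ by

$$q_k(x):=\frac{\langle g(x),u_k\rangle}{2\sqrt{a_k}},\qquad\text{so that}\qquad q_k(x_i)=\frac{\langle v_i,u_k\rangle-\langle b_i,u_k\rangle}{2\theta_i\sqrt{a_k}} .$$

From (2.2) we get $|q_k(x_i)|\le1$ for all $i$, and $|q_k(x_{\pi_k})|\ge2\gamma$.

For $j<k\le m$, say that $j$ *excludes* $k$ if $|\langle b_{\pi_j},u_k\rangle|>2\gamma E$. If $j$ does not exclude $k$, then $|q_k(x_{\pi_j})|\le\gamma$ by (2.2). By Bessel's inequality, each $j$ excludes at most $(2\gamma)^{-2}=4\Gamma^2/\eta^2$ indices.

Run through $1,\dots,m$ in increasing order, and keep an index unless a previously kept index excludes it. The number of kept indices is at least

$$\frac m{1+4\Gamma^2/\eta^2}\ge\frac{m\eta^2}{5\Gamma^2}.$$

The corresponding points $x_{\pi_k}$ and polynomials $q_k$ satisfy (2.4). Lemma 2.4 now gives $m\eta^2/(5\Gamma^2)<2(12d/\gamma^2)^dH_X(p)$, as required. $\square$

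We turn to kernels that satisfy (K). Schoenberg's theorem [19] represents every continuous, positive semi-definite, radial function on $\mathbb R^{d+1}$ as a mixture of the Fourier transforms of the uniform distributions on spheres about the origin. Restricted to $\mathbb R^d$, this reads

$$\phi(\|x-y\|)=\int_{[0,\infty)}\int e^{\mathrm iR\,\omega\cdot(x-y)}\,d\sigma(\omega)\,d\alpha(R). \tag{3.1}$$

Here $\alpha$ is a finite nonnegative measure that depends on $\phi$. The probability measure $\sigma$ is the projection to $\mathbb R^d$ of the uniform distribution on the unit sphere of $\mathbb R^{d+1}$. It has the density $c_d(1-\|\omega\|^2)^{-1/2}$ on the unit ball and does not depend on $\phi$.

We shall compare both the pivots and the eigenvalue tail with the quantity

$$\mathcal E_p:=\int_{[0,\infty)}\min\Big\{1,\frac{R^p}{p!}\Big\}^2d\alpha(R).$$

**Lemma 3.2.** *Assume (K), and let $p\ge1$. There are a real Hilbert space $V$, a map $v:\mathbb R^d\to V$ and a polynomial $g:\mathbb R^d\to V$ of degree less than $p$ such that*

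$$\langle v(x),v(y)\rangle=\phi(\|x-y\|),\qquad \|v(x)-g(x)\|^2\le\mathcal E_p\quad\text{for }\|x\|\le1 .$$

**Proof.** Let $V$ be the complex space $L^2(\alpha\otimes\sigma)$, equipped with the real part of its inner product. Put $v(x)(R,\omega):=e^{\mathrm iR\omega\cdot x}$. Let $g(x)(R,\omega)$ equal $\sum_{k<p}(\mathrm iR\omega\cdot x)^k/k!$ if $R^p\le p!$, and zero otherwise. The assertions follow from (3.1) and the Taylor estimate

$$\Big|e^{\mathrm it}-\sum_{k<p}\frac{(\mathrm it)^k}{k!}\Big|\le\frac{|t|^p}{p!},\qquad t\in\mathbb R. \tag{3.2}$$

$\square$

For a probability measure $\mu$, let $\mathcal K_\mu$ be the integral operator on $L^2(\mu)$ with kernel $\phi(\|x-y\|)$. Its eigenvalue tail is again denoted by $\tau_r$.

**Lemma 3.3.** *Assume (K). Let $\mu$ be a probability measure on the closed unit ball of $\mathbb R^d$ such that*

$$(\mu\otimes\mu)\{(x,y):\|x-y\|\le t\}\le\kappa\,(N^{-1}+t^\nu)\qquad\text{for all } t>0, \tag{3.3}$$

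*where $0<\nu\le d$ and $1\le N\le\infty$. For every $0<\eta\le1/2$ there is $C_2=C_2(d,\nu,\kappa,\eta)\ge1$ such that*

$$\tau_r(\mathcal K_\mu)\ge(1-\eta)\,\mathcal E_p$$

*for all integers $r,p\ge1$ with $N\ge C_2r$ and $p^\nu\ge C_2r$.*

**Proof.** We work in the complex space $L^2(\mu)$. Let $P$ be the orthogonal projection onto $r$ leading eigenfunctions of $\mathcal K_\mu$, or the identity if the dimension is less than $r$. Put

$$h_\omega(x):=e^{\mathrm i\omega\cdot x},\qquad G(\omega):=(I-P)h_\omega,\qquad F(R):=\int\|G(R\omega)\|^2\,d\sigma(\omega).$$

By (3.1), $\mathcal K_\mu$ is the integral, with respect to $\alpha\otimes\sigma$, of the orthogonal projections onto the unit vectors $h_{R\omega}$. Hence

$$\tau_r(\mathcal K_\mu)=\operatorname{trace}\big((I-P)\mathcal K_\mu\big)=\int F(R)\,d\alpha(R).$$

It therefore suffices to show that

$$F(R)\ge(1-\eta)\min\{1,R^p/p!\}^2\qquad\text{for all } R>0. \tag{3.4}$$

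*Large $R$.* As in stability estimates for radial basis functions [18], we replace the spectral density by a smaller one. Choose a smooth, compactly supported function $\chi\ge0$ which lies below the density of $\sigma$ and has $\int\chi\ge1-\eta/2$. Its Fourier transform $\psi(x):=\int e^{\mathrm i\omega\cdot x}\chi(\omega)\,d\omega$ satisfies

$$|\psi(x)|^2\le c\,(1+\|x\|)^{-d-1},\qquad c=c(d,\eta).$$

Let $\mathcal T$ be the operator on $L^2(\mu)$ with kernel $\psi(R(x-y))$. Then

$$F(R)\ge\operatorname{trace}\big((I-P)\mathcal T\big)\ge1-\frac\eta2-\sqrt r\,\|\mathcal T\|_{\mathrm{HS}} .$$

To estimate the Hilbert-Schmidt norm, split the pairs $(x,y)$ into the sets $R\|x-y\|\le1$ and $2^{j-1}<R\|x-y\|\le2^j$ with $j\ge1$. Since $\nu\le d$, (3.3) gives

$$\|\mathcal T\|_{\mathrm{HS}}^2\le c\kappa\sum_{j\ge0}2^{-(j-1)(d+1)}\big(N^{-1}+2^{j\nu}R^{-\nu}\big)\le c'\kappa\,(N^{-1}+R^{-\nu}),$$

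with $c'=c'(d,\eta)$. Put $c_1:=\max\{1,8c'\kappa/\eta^2\}$ and $R_0:=(c_1r)^{1/\nu}$. If $N\ge c_1r$, we conclude that

$$F(R)\ge1-\eta\qquad\text{for all } R\ge R_0. \tag{3.5}$$

*A growth estimate.* There is $c_0=c_0(d)\ge1$ such that every polynomial $T$ of degree at most $p$, with values in a Hilbert space, satisfies

$$\int\|T(t\omega)\|^2\,d\sigma(\omega)\le(c_0t)^{2p}\int\|T(\omega)\|^2\,d\sigma(\omega),\qquad t\ge1. \tag{3.6}$$

By expansion in an orthonormal basis, it is enough to prove this for scalar $T$. The density of $\sigma$ is bounded below on a cube about the origin. Expand $T$ in the normalized tensor Legendre polynomials of that cube. There are at most $2^{p+d}$ terms. By the three-term recurrence, the moduli of the coefficients of the $k$-th Legendre polynomial sum to at most $3^k$.

Hence the moduli of the monomial coefficients of $T$ sum to at most $c_0^p\|T\|_{L^2(\sigma)}$ for a suitable $c_0$. Since $\sigma$ is a probability measure on the unit ball, (3.6) follows.

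*Small $R$.* Set $C_2:=(6ec_0)^\nu c_1$. The assumptions of the lemma then give $N\ge c_1r$ and $p\ge6ec_0R_0$. Let $T$ be the Taylor polynomial of $G$ of degree $p-1$. By (3.2),

$$\|G(\omega)-T(\omega)\|\le\|\omega\|^p/p!.$$

Suppose that $\sqrt{F(R)}<R^p/p!$ for some $0<R\le R_0$. Then $T(R\,\cdot)$ has $L^2(\sigma)$-norm at most $2R^p/p!$. Apply (3.6) to this polynomial with $t=R_0/R$. Using $p!\ge(p/e)^p$, we obtain

$$\sqrt{F(R_0)}\le\frac{2(c_0R_0)^p}{p!}+\frac{R_0^p}{p!}\le3\Big(\frac{ec_0R_0}p\Big)^p\le\frac12 .$$

This contradicts (3.5), since $\eta\le1/2$. Thus $F(R)\ge(R^p/p!)^2$ for $R\le R_0$, and (3.4) is proved. $\square$

We can now prove the main result. Its second part covers matrices that are only spectrally equivalent to a scaled radial kernel matrix.

**Theorem 3.4.** *Assume (K) and (N). Let $K=[\phi(\|x_i-x_j\|)]_{i,j=1}^n$ and $\delta>0$.*

*(i) There is an integer $C=C(d,\nu,\kappa,\delta)$ such that the pivoted Cholesky decomposition of $A=K$ satisfies*

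$$\operatorname{trace}(A-A_m)\le(1+\delta)\,\tau_r(A)\qquad\text{for all } r\ge1 \text{ and } m\ge Cr.$$

*(ii) More generally, let $A$ be symmetric with*

$$\Theta K\Theta\preceq A\preceq\Lambda\,\Theta K\Theta,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_n),\qquad 1\le|\theta_i|\le\Gamma,\qquad \Lambda\ge1 .$$

*There is an integer $C=C(d,\nu,\kappa,\delta,\Gamma)$ such that*

$$\operatorname{trace}(A-A_m)\le n\,a_{m+1}\le(1+\delta)\,\Lambda\Gamma^2\,\tau_r(A)\qquad\text{for all } r\ge1 \text{ and } m\ge Cr.$$

**Proof.** Part (i) is the case $\Theta=I$, $\Lambda=\Gamma=1$ of part (ii). Choose $0<\eta\le1/2$ with $(1-\eta)^{-3}\le1+\delta$. With the constants of Thm. 3.1 and Lemma 3.3, put

$$C:=\lceil2^\nu\kappa\,C_1C_2\rceil,$$

and let $m\ge Cr$. If $n<C_2r$, then $m>n$ and the remainder vanishes. So assume $n\ge C_2r$, and put $p:=\lceil(C_2r)^{1/\nu}\rceil$. By (N),

$$C_1H_X(p)\le C_1\kappa\,p^\nu\le 2^\nu\kappa\,C_1C_2\,r\le m. \tag{3.7}$$

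Take $v$ and $g$ from Lemma 3.2, and write $a_{i,j}=\langle\tilde v_i,\tilde v_j\rangle$ with $\tilde v_i\in\mathbb R^n$. The upper bound on $A$ says that

$$\Big\|\sum_i\xi_i\tilde v_i\Big\|^2\le\Lambda\Big\|\sum_i\xi_i\theta_iv(x_i)\Big\|^2\qquad\text{for all } \xi\in\mathbb R^n.$$

Hence $\theta_iv(x_i)\mapsto\tilde v_i$ defines a linear map $S$ of norm at most $\sqrt\Lambda$ on the span of the $v(x_i)$. Extend it by zero on the orthogonal complement. The polynomial $Sg$ then satisfies

$$\|\tilde v_i-\theta_iSg(x_i)\|^2\le\Lambda\Gamma^2\mathcal E_p .$$

In view of (3.7), Thm. 3.1 gives

$$a_{m+1}\le(1-\eta)^{-2}\Lambda\Gamma^2\,\mathcal E_p. \tag{3.8}$$

The measure $\mu$ that gives mass $1/n$ to each node satisfies (3.3) with $N=n$. The nonzero eigenvalues of $\mathcal K_\mu$ are those of $K/n$. Lemma 3.3 therefore yields

$$n\,\mathcal E_p\le(1-\eta)^{-1}\tau_r(K). \tag{3.9}$$

Finally, $\Theta K\Theta$ has the same eigenvalues as $K^{1/2}\Theta^2K^{1/2}$, and $K\preceq K^{1/2}\Theta^2K^{1/2}$. The Courant-Fischer theorem shows that $\tau_r(K)\le\tau_r(\Theta K\Theta)\le\tau_r(A)$. Together with (2.1), (3.8) and (3.9), this proves the theorem. $\square$

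**Remark 3.5.** Neither (K) nor (N) can be omitted. That outliers can mislead the largest-diagonal rule is known, see [6]. Let $\mathbf 1\in\mathbb R^{n-k}$ be the vector of ones, and consider

$$A=\begin{bmatrix}I_k&0\\0&\mathbf 1\mathbf 1^T\end{bmatrix},\qquad k=\lfloor\log_8n\rfloor .$$

If ties go to the smallest index, then $\operatorname{trace}(A-A_k)=n-k$, whereas $\tau_1(A)=k$. The $j$-th eigenvalue of $A/n$ is at most $8^{1-j}$. So $A/n$ satisfies the hypothesis of [13, Thm. 3.2], and the term $\log n$ there cannot be removed for general matrices.

This matrix has the form (1.1) in two ways.

- Take a kernel satisfying (K) with $\phi(0)=1$ and small support, for instance the normalized self-convolution of the indicator function of a small ball in $\mathbb R^{d+1}$. Use $k$ isolated nodes and $n-k$ coincident ones. Then only (N) fails to hold uniformly in $n$.
- Take $d=1$. Put $s_j:=j$ for $j\le k$ and $s_j:=0$ otherwise, and let
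$$x_j:=\frac jn+\frac{s_j}{2n(k+1)},\qquad \phi(t):=\frac1{k+1}\sum_{l=0}^k\cos(4\pi nlt).$$
Then $\phi(|x_i-x_j|)$ equals one if $s_i=s_j$ and zero otherwise. The nodes have distances at least $1/(2n)$, so (N) holds. The kernel is positive semi-definite on $\mathbb R$. Thus, for $d=1$, the extra dimension in (K) is needed.

**Remark 3.6.** No pivot rule achieves Thm. 3.4(i) with $\delta=0$. Add the constant one to the compactly supported kernel of Remark 3.5. For distinct nodes and sufficiently small support, this gives $A=I+\mathbf 1\mathbf 1^T\in\mathbb R^{n\times n}$. Any $m$ pivots leave the trace error $(n-m)(m+2)/(m+1)$, while $\tau_1(A)=n-1$. Letting $n\to\infty$ shows that necessarily $C\ge1/\delta-1$.

## 4. Applications and results

### 4.1. Convergence rates and complexity

Let $A$ be given by (1.1), with (K) and (N). Denote by $m(\varepsilon)$ the number of steps after which the trace error first falls to $\varepsilon$ or below. Let $r(\varepsilon)$ be the smallest $r$ with $\tau_r(A)\le\varepsilon$. Theorem 3.4 gives

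$$r(\varepsilon)\le m(\varepsilon)\le C\,r\Big(\frac\varepsilon{1+\delta}\Big)\qquad\text{for all }\varepsilon>0. \tag{4.1}$$

This is a precise form of the proportionality observed in [13]. Inserting a decay rate gives the direct counterpart of [13, Thm. 3.2]. Since $\phi$ may depend on $n$, any normalization of $A$ is allowed.

**Corollary 4.1.** *Let $A$ be given by (1.1), with (K) and (N), and let $0<\varepsilon\le1/2$.*

*(i) If $\lambda_k\le c\,e^{-bk}$ for all $k$, with $b>0$, then $m(\varepsilon)\lesssim|\log\varepsilon|$. The algorithm needs $O(n|\log\varepsilon|^2)$ operations.*

*(ii) If $\lambda_k\le c\,k^{-b}$ for all $k$, with $b>1$, then $m(\varepsilon)\lesssim\varepsilon^{-1/(b-1)}$.*

*The constants depend only on $b,c,d,\nu$ and $\kappa$.*

**Proof.** In the two cases we have $\tau_r(A)\le c\,e^{-br}/(e^b-1)$ and $\tau_r(A)\le c\,r^{1-b}/(b-1)$, respectively. Apply (4.1) with $\delta=1$. The operation count follows from the cost $O(m^2n)$ of $m$ steps [13, Thm. 3.1]. $\square$

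The experiment in [13, Sect. 4.1] uses the kernel $(s+\|x-y\|^2)^{-1}$ on a uniformly refined triangulation. Estimate (4.1) holds there with one constant for all $s>0$ and all refinement levels. The same is true for the nodal matrices of the Gauss and Poisson kernels of [13, Sect. 4.2]. The jumping Gauss kernel of that section is a Gauss kernel multiplied by $\theta(x)\theta(y)$, where $\theta$ takes the values $2$ and $-1$ after normalization. It falls under Thm. 3.4(ii) with $\Gamma=2$ and $\Lambda=1$.

### 4.2. Karhunen-Loève expansions on arbitrary meshes

If the error is measured against the continuous operator, no condition on the distribution of the nodes is needed. Let $\Omega\subset\mathbb R^d$ be bounded and measurable with volume $|\Omega|>0$. Let $\mathcal K$ be the integral operator on $L^2(\Omega)$ with kernel $\phi(\|x-y\|)$.

**Corollary 4.2.** *Assume (K), and let $\delta>0$. There is $C=C(\Omega,\delta)$ such that, for arbitrary nodes in $\Omega$, the matrix (1.1) satisfies*

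$$\max_{i,j}|(A-A_m)_{i,j}|\le(1+\delta)\,\frac{\tau_r(\mathcal K)}{|\Omega|}\qquad\text{for all } r\ge1 \text{ and } m\ge Cr .$$

**Proof.** After a dilation, $\Omega$ lies in the unit ball. The normalized Lebesgue measure $\mu$ on $\Omega$ satisfies (3.3) with $N=\infty$, $\nu=d$ and $\kappa=\kappa(\Omega)$. Moreover, $\mathcal K_\mu=\mathcal K/|\Omega|$.

Choose $\eta$ and $p$ as in the proof of Thm. 3.4. Then $H_X(p)\le(p+1)^d\le3^dC_2r$. For $m\ge3^dC_1C_2r$, Thm. 3.1 and Lemmas 3.2 and 3.3 give

$$a_{m+1}\le(1-\eta)^{-2}\mathcal E_p\le(1+\delta)\,\tau_r(\mathcal K_\mu).$$

The claim follows from (2.1). $\square$

For a random field with covariance $\phi(\|x-y\|)$, the number $\tau_r(\mathcal K)/|\Omega|$ is the mean variance left by $r$ Karhunen-Loève terms. After $Cr$ Cholesky steps, the variance left at every single node is at most $1+\delta$ times this mean.

### 4.3. Toeplitz matrices

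Discretizing a stationary kernel on an interval with equidistant translates of one ansatz function gives a Toeplitz matrix, which need not come from a kernel satisfying (K). For such matrices we do not obtain (1.2). We can, however, still remove $4^m$ and $n$ from [13, Thm. 3.2].

We use [8, Cor. 3.3(i)], which reads as follows in the notation of Lemma 2.1. If all $v_i$ lie within distance $E$ of a subspace of dimension at most $k$, where $k\ge1$, then

$$a_{2k+1}\le2\sqrt{a_1}\,E. \tag{4.2}$$

We construct such a subspace by averaging over shifts. Translation invariance is used for a related purpose in the leverage score bounds of [1].

**Proposition 4.3.** *Every symmetric, positive semi-definite Toeplitz matrix $A$ satisfies*

$$\operatorname{trace}(A-A_{8r})\le4\sqrt{\tau_r(A)\operatorname{trace}A},\qquad r\ge1.$$

*In particular, if $\lambda_k\lesssim e^{-bk}$ for some $b>0$, then $m(\varepsilon)\lesssim|\log\varepsilon|$ for $0<\varepsilon\le1/2$.*

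**Proof.** Let $v_1,\dots,v_n$ be the columns of $A^{1/2}$. The families $(v_1,\dots,v_{n-1})$ and $(v_2,\dots,v_n)$ have the same Gram matrix. Hence there is an orthogonal matrix $U$ with $Uv_i=v_{i+1}$ for $i<n$.

We may assume $r<n$. Let $P$ be the orthogonal projection onto $r$ leading eigenvectors of $A$, so that $\sum_i\|(I-P)v_i\|^2=\tau_r(A)$. With $N:=\lceil n/2\rceil$, put

$$M:=\frac1N\sum_{t=0}^{N-1}U^{-t}PU^t .$$

Then $0\preceq M\preceq I$ and $\operatorname{trace}M=r$. The eigenvectors of $M$ with eigenvalue at least $1/2$ therefore span a space $W$ of dimension at most $2r$. For $i\le N$, we have

$$\operatorname{dist}(v_i,W)^2\le2\,v_i^T(I-M)v_i=\frac2N\sum_{t=0}^{N-1}\|(I-P)v_{i+t}\|^2\le\frac{4\tau_r(A)}n .$$

The space $U^{n-N}W$ approximates the last $N$ vectors equally well. Apply (4.2) to $W+U^{n-N}W$, with $k=4r$ and $E=2\sqrt{\tau_r(A)/n}$. Since $na_1=\operatorname{trace}A$, the claim follows from (2.1). $\square$
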